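\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\iden}{\bm{I}}
\newcommand{\hess}{\mathbf{H}}
\newcommand{\prop}{\mathbf{P}}
\newcommand{\batch}{\mathcal{B}}
\newcommand{\emb}[1]{\texttt{DVEmb}^{(#1)}}

\title{Simplifying the Theory of Data Value Embedding by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data value embedding estimates how a model changes when one example is deleted from one step of training. It rests on two theorems of Wang, Song, Zou, Mittal and Jia: a backward recursion that makes the embedding computable, and an error guarantee for non-convex losses. Their existing proofs are separate calculations. We obtain both from one elementary fact: perturbations of linearized SGD add up. Perturbing the later steps so that the effect of a deletion stays constant gives the recursion in a single substitution. Perturbing them by the Taylor remainders gives the error guarantee in three one-line estimates, with the constant $32/3$ lowered to $8$. The printed form of that guarantee needs three corrections, which we justify by counterexamples. A short additional argument shows that the error tends to zero as training gets longer.
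\end{abstract}

\section{Introduction}

\textbf{Trajectory-based data attribution} asks what a training example contributed to one particular run of an optimizer. The standard estimate linearizes stochastic gradient descent (SGD) along that run \citep{hara2019data}. \citet{wang2025capturing} call the resulting vector the \emph{data value embedding} and show how to compute it for language models.

\textbf{The two theorems.} Their main theorem (Theorem 2 there, the only theorem in the main text) expresses each embedding through the embeddings of later examples. Their longest proof is for a companion result (Theorem 3 there), which bounds the linearization error independently of the number of steps. We prove both, using no lemma from that paper.

\textbf{Technical novelty.} Earlier proofs of the recursion rewrite a product of matrices, either one factor at a time or by telescoping. We instead ask \emph{how later examples should be reweighted so that the effect of a deletion never changes}. The weights can be read off from a single SGD step, and the statement that nothing changes is exactly the recursion. For the error guarantee, we bound the error created at every step by the same quantity $8G^2C^3L/T$, so adding up the steps takes no calculation.

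\textbf{Scope of the simplification.} The complete proofs are in Appendices \ref{app:superposition}--\ref{app:error}. They share one lemma, whose proof takes two sentences, and they are simpler than those of \citet{wang2025capturing}. For the recursion taken alone, a telescoping proof of a few lines is already available in the literature on matrix products. Our gain over that proof is small: we dispense with its intermediate matrix identity, but the underlying algebra is equivalent.

\section{Trajectory-Specific Influence and Its Embedding}

This section fixes notation. Let $\batch_t$ be the batch at step $t$, and let $F_t(\theta):=\sum_{z\in\batch_t}\ell(\theta,z)$ be its loss, where $\theta\in\R^p$. SGD performs the updates
\[
\theta_{t+1}=\theta_t-\eta_t\nabla F_t(\theta_t),\qquad t=0,\ldots,T-1.
\]
Write $g_{t,z}:=\nabla\ell(\theta_t,z)$ and $\hess_t:=\nabla^2F_t(\theta_t)$. Norms are Euclidean for vectors and spectral for matrices.

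Fix a step $s$ and an example $z^*\in\batch_s$, and put $v:=\eta_s g_{s,z^*}$. Deleting $z^*$ from step $s$ produces the counterfactual run
\[
\theta'_{s+1}=\theta_{s+1}+v,\qquad
\theta'_{t+1}=\theta'_t-\eta_t\nabla F_t(\theta'_t)\quad(s<t<T).
\]

\begin{definition}[\textbf{Data value embedding} \citep{wang2025capturing}]
\label{def:emb}
For $z\in\batch_t$, let
\[
\emb{t}(z):=\eta_t\prop_t\,g_{t,z},\qquad
\prop_t:=(\iden-\eta_{T-1}\hess_{T-1})\cdots(\iden-\eta_{t+1}\hess_{t+1}),
\]
with $\prop_{T-1}=\iden$.
\end{definition}

\textbf{Discussion.} The vector $\emb{s}(z^*)=\prop_sv$ is the first-order estimate of $\theta'_T-\theta_T$. Its inner product with a validation gradient at $\theta_T$ estimates the resulting change in validation loss.

\textbf{Related works (details in Appendix \ref{app:related}).} The estimator is due to \citet{hara2019data}, whose error bound for non-convex losses grows with $T$. \citet{wang2025capturing} obtain a uniform bound by assuming that the learning rate and the curvature decay. \citet{deng2026faithful} extend the estimator to AdamW and derive an error proxy from propagated residuals. On the algebraic side, the recursion is a block version of the WY representation \citep{bischof1987wy}, which is also used for linear attention \citep{yang2024delta,qian2026dual}.

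\section{Data Value Embedding by Superposition}

\subsection{Preliminary: Perturbations of Linearized SGD Add Up}

Our only tool is the classical variation-of-constants formula. It holds for arbitrary matrices $\hess_t$, provided Definition \ref{def:emb} uses the same ones.

\begin{lemma}
\label{lem:superposition}
If $x_{s+1}=v$ and $x_{t+1}=(\iden-\eta_t\hess_t)x_t+u_t$ for $s<t<T$, then
\[
x_T=\emb{s}(z^*)+\sum_{t=s+1}^{T-1}\prop_tu_t.
\]
\end{lemma}

See Appendix \ref{app:superposition} for the proof. Each of the two theorems corresponds to one choice of the inputs $u_t$.

\subsection{The Backward Recursion via a Constant Solution}

The main theorem concerns the generalized Gauss-Newton (GGN) approximation, in which each Hessian is replaced by a sum of outer products of gradients.

\begin{theorem}[{\citealp[Theorem 2]{wang2025capturing}}]
\label{thm:recursion}
Replace every $\hess_t$ in Definition \ref{def:emb} by $\sum_{z\in\batch_t}g_{t,z}g_{t,z}^\top$. Then, for any learning rates and batches, any $0\le s<T$ and any $z^*\in\batch_s$,
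\[
\emb{s}(z^*)=\eta_sg_{s,z^*}-\eta_s\sum_{t=s+1}^{T-1}\sum_{z\in\batch_t}
\bigl(g_{t,z}^\top g_{s,z^*}\bigr)\,\emb{t}(z).
\]
\end{theorem}

Appendix \ref{app:recursion} contains the proof.

\textbf{Interpretation.} Deleting $z^*$ shifts the parameters by $v$. In the GGN model, this shift adds $(g_{t,z}^\top v)g_{t,z}$ to a later gradient $g_{t,z}$, as if the weight of $z$ had grown by $g_{t,z}^\top v$. Lowering each later weight by that amount restores the original updates to first order, so the shift is still $v$ when training ends. Hence $v$ equals the embedding of $z^*$ plus the correspondingly weighted embeddings of the later examples.

\section{Error Guarantee for Non-Convex Losses}
\label{sec:error}

We now return to the exact Hessians. Let $1\le s<T$, since the schedule below is undefined at step $0$. Assume the following for $1\le t<T$.

\begin{enumerate}
\item \textbf{Learning rate:} $\eta_t=C/\sqrt{tT}$, where $C>0$.
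\item \textbf{Curvature:} $\norm{\hess_t}\le\Lambda/\sqrt t$. This is required only along the original run.
\item \textbf{Regularity:} $\nabla^2F_t$ is $L$-Lipschitz, $\norm{\nabla F_t(\theta)}\le G$ for all $\theta$, and $\norm{g_{s,z^*}}\le G$.
\end{enumerate}

\begin{theorem}
\label{thm:error}
Under Assumptions 1--3,
\[
\norm{(\theta'_T-\theta_T)-\emb{s}(z^*)}\le 8\,G^2C^3Le^{C\Lambda}.
\]
\end{theorem}

Appendix \ref{app:error} contains the proof.

\textbf{Relation to the printed statement.} This is Theorem 3 of \citet{wang2025capturing}, in the form their proof uses, with $8$ in place of $32/3$. Their printed statement differs in three ways. \textbf{(1)} It has $\theta_T-\theta'_T$ in place of $\theta'_T-\theta_T$. \textbf{(2)} It introduces $G$ and $L$ for single examples, although the proof applies them to whole batches. \textbf{(3)} It writes the spectral norm assumption as the one-sided inequality $\hess_t\preceq(\Lambda/\sqrt t)\iden$. Appendix \ref{app:examples} shows that taking any one of these literally makes the statement false. If only per-example constants are known and batches have size at most $B$, Theorem \ref{thm:error} applies with $BG$ and $BL$.

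\textbf{A vanishing bound.} The same estimates give more than uniform boundedness. The next result is proved in Appendix \ref{app:vanishing}, and neither theorem depends on it.

\begin{proposition}
\label{prop:vanishing}
Under Assumptions 1--3,
\[
\norm{(\theta'_T-\theta_T)-\emb{s}(z^*)}\le\frac{24\,G^2C^3Le^{C\Lambda}}{\sqrt{sT}}.
\]
\end{proposition}

\section{Conclusion and Limitations}

The recursion and the error guarantee for data value embedding are the same formula applied to two sequences. The constant sequence gives the recursion, and the true gap between the two runs gives the guarantee.

\textbf{Limitations: two different curvature matrices.} As in the original work, Theorem \ref{thm:recursion} uses the GGN matrices and Theorem \ref{thm:error} uses the exact Hessians. Neither controls the error of replacing one by the other. The results also cover only plain SGD, without random projection.

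\appendix

\section{Extended Comparison with Earlier Proofs}
\label{app:related}

\subsection{The Recursion and the WY Representation}

\citet[Appendix C.3]{wang2025capturing} split one factor off the product, regroup the result into embeddings, and repeat on the remaining product. For rank-one factors, \citet[Appendix B.1]{yang2024delta} prove the WY representation by induction.

The shortest earlier argument we know is that of \citet[Lemma A.1]{qian2026dual}. It telescopes the differences of consecutive partial products. The result contains Theorem \ref{thm:recursion} for batches of size one, and the method extends to larger batches. Our proof replaces the identity between partial products by the check that a constant solves a recurrence. Lemma \ref{lem:superposition} can itself be viewed as a telescoping sum, so we claim no new algebraic identity. That lemma is needed for the error guarantee in any case, and the recursion then costs one substitution.

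\subsection{The Error Guarantee}

The only earlier proof we know is that of \citet[Appendix C.2]{wang2025capturing}, which builds on \citet{hara2019data}. We keep its outline of propagating local errors, which is classical in numerical analysis \citep{hairer1993ode}. Estimates \eqref{eq:gap} and \eqref{eq:growth} below also appear in that proof.

Two of its ingredients are removed. The first is the auxiliary sequence of intermediate parameters and Hessians. These come from a mean value equality that is not valid for vector-valued maps in general. The standard integral remainder avoids them and gains a factor of $2$. The second is the summation of step-dependent errors as a sum of fractional powers. The factor we have gained lets us use one bound for all steps and still improve the constant.

\section{Proof Details}

\subsection{Proof of Lemma \ref{lem:superposition}}
\label{app:superposition}

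\begin{proof}
The vector $x_T$ is linear in $(v,u_{s+1},\ldots,u_{T-1})$, so it is the sum of the contributions of these vectors taken one at a time. A vector added at step $t$ is then multiplied by $\iden-\eta_k\hess_k$ for $k=t+1,\ldots,T-1$ in turn, so $u_t$ contributes $\prop_tu_t$ and $v$ contributes $\prop_sv=\emb{s}(z^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:recursion}}
\label{app:recursion}

\begin{proof}
The inputs $u_t=\eta_t\hess_tv=\sum_{z\in\batch_t}(g_{t,z}^\top v)\,\eta_tg_{t,z}$ keep $x_t=v$ at every step. Lemma \ref{lem:superposition} therefore reads
\[
v=\emb{s}(z^*)+\sum_{t=s+1}^{T-1}\sum_{z\in\batch_t}(g_{t,z}^\top v)\,\emb{t}(z),
\]
which is the claim, since $v=\eta_sg_{s,z^*}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}
\label{app:error}

\begin{proof}
The gap $d_t:=\theta'_t-\theta_t$ satisfies $d_{s+1}=v$ and $d_{t+1}=d_t-\eta_t\bigl(\nabla F_t(\theta'_t)-\nabla F_t(\theta_t)\bigr)$. Step $k$ changes it by at most $2G\eta_k$. Since $\sum_{k=1}^{t}k^{-1/2}\le2\sqrt t$,
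\begin{equation}
\norm{d_t}\le2G\sum_{k=1}^{t-1}\eta_k\le4GC\sqrt{t/T}\qquad(s<t\le T).
\label{eq:gap}
\end{equation}
By the fundamental theorem of calculus, $x_t=d_t$ satisfies the recurrence of Lemma \ref{lem:superposition} with
$u_t=-\eta_t\int_0^1\bigl(\nabla^2F_t(\theta_t+\alpha d_t)-\hess_t\bigr)d_t\,\mathrm{d}\alpha$.
The integrand has norm at most $\alpha L\norm{d_t}^2$, so
\begin{equation}
\norm{u_t}\le\frac L2\,\eta_t\norm{d_t}^2
\le\frac{8G^2C^3L}{T}\sqrt{\frac tT}\le\frac{8G^2C^3L}{T}.
\label{eq:local}
\end{equation}
For $t\ge1$, the inequalities $1+a\le e^a$ and $\sum_{k=2}^T1/k\le\ln T\le\sqrt T$ give
\begin{equation}
\norm{\prop_t}\le\prod_{k=2}^{T-1}\bigl(1+\eta_k\norm{\hess_k}\bigr)
\le\exp\Bigl(\frac{C\Lambda}{\sqrt T}\sum_{k=2}^{T}\frac1k\Bigr)\le e^{C\Lambda}.
\label{eq:growth}
\end{equation}
By Lemma \ref{lem:superposition}, $d_T-\emb{s}(z^*)$ is a sum of fewer than $T$ vectors $\prop_tu_t$. Each has norm at most $8G^2C^3Le^{C\Lambda}/T$.
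\end{proof}

\subsection{Proof of Proposition \ref{prop:vanishing}}
\label{app:vanishing}

We use a standard first-exit argument. Either the gap stays within twice the bound for its linearization, or the claimed bound follows from the triangle inequality.

\begin{proof}
Keep the notation of Appendix \ref{app:error}. Let $y_{s+1}=v$ and $y_{t+1}=(\iden-\eta_t\hess_t)y_t$, so that $y_T=\emb{s}(z^*)$. Put
\[
K_t:=\prod_{k=s+1}^{t-1}\bigl(1+\eta_k\norm{\hess_k}\bigr),\quad
D:=4GC,\quad V:=e^{C\Lambda}\norm v,\quad \mu:=\min\{D,2V\}.
\]
The sequence $K_t$ is nondecreasing. By \eqref{eq:gap} and \eqref{eq:growth}, we have $\norm{d_t}\le D$ and $\norm{y_t}\le K_t\norm v\le V$.

Call $t\in\{s+1,\ldots,T\}$ an \emph{exit} if $\norm{d_t}>2K_t\norm v$. Let $\tau$ be the first exit, or $T$ if there is none. For $s<t<\tau$, both $\norm{d_t}\le2K_t\norm v$ and $\norm{d_t}\le\mu$ hold. Apply Lemma \ref{lem:superposition} with final time $\tau$. The first inequality of \eqref{eq:local} and $\sum_{t=1}^{T-1}\eta_t\le2C$ give
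\begin{equation}
\norm{d_\tau-y_\tau}
\le\sum_{t=s+1}^{\tau-1}\frac{K_\tau}{K_{t+1}}\,L\eta_t\,\mu K_t\norm v
\le2CL\mu\,K_\tau\norm v.
\label{eq:exit}
\end{equation}
If there is no exit, this yields $\norm{d_T-y_T}\le2CLDV$. If there is an exit, the left side of \eqref{eq:exit} exceeds $K_\tau\norm v$, so $2CL\mu>1$. In that case,
\[
\norm{d_T-y_T}\le D+V\le2CL(\mu D+\mu V)\le6CLDV.
\]
In both cases the error is at most $6CLDV=24GC^2Le^{C\Lambda}\norm v$. Finally, $\norm v\le GC/\sqrt{sT}$.
\end{proof}

\section{Why the Printed Error Guarantee Needs Correction}
\label{app:examples}

Each example takes one of the three discrepancies in Section \ref{sec:error} literally, and violates the bound for any absolute constant in place of $32/3$. Throughout, let $p=1$, $s=1$, $\batch_1=\{z^*\}$, $\ell(\theta,z^*)=\theta$ and $\theta_1=\eta_1$. Then $\hess_1=0$, $\theta_2=0$ and $\theta'_2=\eta_1$.

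\textbf{(1) The sign.} Let $F_t(\theta)=\theta$ for $t\ge2$, so that $G=1$ and $L=0$. Then $\theta'_T-\theta_T=\emb{1}(z^*)=\eta_1$. With the printed sign, the error is $2\eta_1>0$ and the bound is $0$.

\textbf{(2) Per-example constants.} Let $T=3$ and $C=\sqrt3$, so that $\eta_1=1$ and $\eta_2=1/\sqrt2$. Let $\batch_2$ consist of $B$ examples with loss $\sin\theta$. The per-example constants are $G=L=1$, and $\hess_2=0$, so we may take $\Lambda=1$. The embedding is $1$, whereas
\[
\theta'_3-\theta_3=1+B(1-\cos1)/\sqrt2.
\]
The error is unbounded in $B$, and the bound does not depend on $B$.

\textbf{(3) One-sided curvature.} Let $T=5$ and $F_t(\theta)=\cos\theta$ for $t=2,3,4$, so that $G=L=1$. At these steps $\theta_t=0$ and $\hess_t=-1$, so the one-sided condition holds with $\Lambda=1/C$. The embedding is
\[
\eta_1(1+\eta_2)(1+\eta_3)(1+\eta_4)\ge\frac{C^4}{25\sqrt{24}}.
\]
On the other hand, $|\theta'_5-\theta_5|\le4C$ by \eqref{eq:gap}, which uses no curvature assumption. As $C\to\infty$, the error grows like $C^4$ and the bound grows like $C^3$.

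\end{document}
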